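# The S-Procedure and the Causal Hull for Infinitely Many Integral Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when robust stability against an uncertainty described by infinitely many integral quadratic constraints (IQCs) is certified by a single multiplier. No uniform decay of the memory of the multipliers is assumed. There are three contributions. Firstly, we characterise the bounded sets of scalar transfer functions such that the S-procedure is lossless for every family of constraints built from them. Uniform boundedness on $\mathcal L_p$ for one $p\ne2$ is sufficient, whereas boundedness on $\mathcal L_2$ is not. Secondly, for families that are uniformly positive-negative and uniformly bounded on each $\mathcal L_p$, $1<p\le2$, we determine all the IQCs that they imply for causal operators. These are generated by a set of multipliers, the causal hull, formed by alternating convex combinations with Schur complements and passing to limits. Uniform robust stability of a stable linear time-invariant plant holds if and only if a multiplier in this hull satisfies the usual frequency-domain inequality. Lastly, the causal hull is shown to equal the closed convex hull for uniformly fading memory, and for the Zames–Falb multipliers with finite slopes and kernel mass at most $\rho<1$. In general it is larger, and it can improve the certified margin by an arbitrarily large factor.

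## 1 Introduction

Consider the feedback interconnection of a stable linear time-invariant (LTI) system $G$ and an uncertain causal operator $\Delta$. In the IQC framework [12], one collects a family $\mathcal F$ of multipliers whose constraints $\Delta$ satisfies. One then searches the convex hull of $\mathcal F$ for a $\Pi$ such that, for some $\epsilon>0$,

$$
\begin{bmatrix}G(j\omega)\\ I\end{bmatrix}^*\Pi(j\omega)\begin{bmatrix}G(j\omega)\\ I\end{bmatrix}\le-\epsilon I\quad\text{for almost all }\omega. \tag{1}
$$

The basic converse question is whether this search uses all the information in $\mathcal F$.

For finitely many constraints on signals, the lossless S-procedure of Megretski and Treil [13] and Yakubovich [20] gives a positive answer. Converse theorems with causal uncertainty are known for structured time-varying gain bounds [18], arbitrarily slow variations [16], and a single multiplier [9]. Many uncertainty descriptions involve infinitely many constraints, however. The Zames–Falb multipliers [21] provide one for every time lag.

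Khong and Su [10] extended the S-procedure to countable families under the hypothesis

$$
\sup_{\Pi\in\mathcal F}|\langle\Pi f_1,S_\tau f_2\rangle|\to0\quad\text{as }\tau\to\infty, \tag{2}
$$

where $S_\tau$ is the shift. This excludes unbounded lags, and their necessity and sufficiency results for the Zames–Falb multipliers concern different uncertainty classes. Su, Seiler, Carrasco and Khong [19] later identified the S-procedure with infinitely many constraints as the main obstacle in discrete time. For static nonlinearities in discrete time, the Zames–Falb test is now known to be exact after lifting to all dimensions [7] and conservative in dimension one [6]. Neither result treats a general family of IQCs.

Two questions arise once (2) is dropped. The first is whether the S-procedure remains lossless. The second is whether signals that satisfy the constraints can be produced by a causal operator that satisfies them for every input.

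Theorem 3 answers the first question by a necessary and sufficient condition. Theorem 8 answers the second: causality imposes further quadratic constraints, which are generated by convex combinations and Schur complements. Their time-invariant limits form the causal hull of $\mathcal F$. The main results, Theorems 12 and 13, show that this hull accounts for every implied IQC and gives an exact stability test. The results on causal operators require uniform sign conditions and $\mathcal L_p$ bounds, stated in Assumption 6.

Several ingredients have earlier sources. Condition (iii) of Theorem 3 is a form of the "balanced peak" description of narrow operators on $L_1$ by Kadets, Shvidkoy and Werner [5], and a related notion is linked to Lyapunov's convexity theorem in [4]. Eliminating the future from one IQC by a quadratic game is due to Megretski [11] and Seiler [17]. Causal interpolation under one gain bound appears in [15]. The gradual disclosure of a hidden parameter in Lemma 9 is familiar from games with incomplete information [1].

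Section 2 treats the S-procedure, and Section 3 treats causal uncertainty. Section 4 evaluates the causal hull in several cases. Section 5 concludes.

### Notation and Preliminaries

Signals are real and may be vector-valued. Write $\mathcal L_p=\mathcal L_p(-\infty,\infty)$. Unmarked norms and inner products are those of $\mathcal L_2$. The signals in $\mathcal L_2[0,\infty)$ and in its extension $\mathcal L_{2e}[0,\infty)$ vanish at negative times. Let $(S_\tau f)(t)=f(t-\tau)$, let $P_T$ be multiplication by the indicator of $(-\infty,T]$, and put $P_\infty=I$. The Lebesgue measure of a set $E$ is $|E|$.

The space $\mathcal L_\infty$ consists of the essentially bounded transfer functions with $M(-j\omega)=\overline{M(j\omega)}$. We identify them with the bounded operators on $\mathcal L_2$ that commute with shifts. The causal ones form $\mathcal H_\infty$.

For a bounded self-adjoint $V$, put $\sigma_V(f)=\langle f,Vf\rangle$. A *multiplier* is a self-adjoint element of $\mathcal L_\infty$. Limits and closures of operators refer to the weak operator topology, in which bounded closed sets are compact. For self-adjoint operators this is pointwise convergence of $\sigma_V$. We denote the convex hull by $\mathrm{co}$ and its closure by $\overline{\mathrm{co}}$.

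An operator $\Delta$ on $\mathcal L_{2e}[0,\infty)$ is causal if $P_T\Delta P_T=P_T\Delta$ for all $T$. It is bounded if $\|\Delta x\|\le c\|x\|$ on $\mathcal L_2[0,\infty)$ for some $c$. For a nonempty family $\mathcal F$ of multipliers, define

$$
\mathbf\Delta(\mathcal F):=\{\Delta\text{ causal and bounded}:\ \sigma_\Pi(x,\Delta x)\ge0\ \ \forall\,\Pi\in\mathcal F,\ x\in\mathcal L_2[0,\infty)\}.
$$

**Definition 1.** Given $G\in\mathcal H_\infty$, the system $[G,\Delta]$ is *uniformly stable* over a class $\mathbf\Delta$ if there is $\gamma$ such that

$$
\|P_T\Delta x\|\le\gamma\|P_T(x-G\Delta x)\|
$$

for all $\Delta\in\mathbf\Delta$, $x\in\mathcal L_{2e}[0,\infty)$ and finite $T>0$.

This bounds every solution of the loop $x=Gy+d$, $y=\Delta x$. It agrees with the notion in [10] when the loops are well-posed, which is automatic if $G$ has a positive delay as a factor.

## 2 S-procedure lossless theorem

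**Definition 2.** The S-procedure is *lossless* for a bounded family $\mathcal F$ if the following holds. Let $\Pi_0$ be any multiplier. Let $\mathcal H\subset\mathcal L_2[0,\infty)$ be any subspace that is invariant under $S_\tau$, $\tau>0$, and contains an $f^*$ with $\inf_{\Pi\in\mathcal F}\sigma_\Pi(f^*)>0$. Suppose that $\sigma_{\Pi_0}(f)\le0$ for every $f\in\mathcal H$ with $\inf_{\Pi\in\mathcal F}\sigma_\Pi(f)\ge0$. Then

$$
\sigma_{\Pi_0}+\lambda\sigma_\Pi\le0\text{ on }\mathcal H\quad\text{for some }\lambda\ge0\text{ and }\Pi\in\overline{\mathrm{co}}\,\mathcal F.
$$

Families of multipliers are usually parameterised by free scalar transfer functions. Let $\mathcal M$ be a bounded set of scalar elements of $\mathcal L_\infty$. We say that $\mathcal F$ is *built from* $\mathcal M$ if there are fixed square $B_1,\dots,B_r\in\mathcal L_\infty$ such that each member of $\mathcal F$ has the form

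$$
\sum_{i=1}^r(M_iB_i+M_i^*B_i^*),\qquad M_i\in\mathcal M\cup[-1,1].
$$

For a complex integrable function $g$ on $(0,\infty)$, define the seminorm

$$
|g|_{\mathcal M}:=\sup_{M\in\mathcal M\cup\{1\}}\Big|\int_0^\infty M(j\omega)g(\omega)\,d\omega\Big|.
$$

**Theorem 3.** *For a bounded set $\mathcal M$, the following are equivalent. In (ii) and (iii), $E$ ranges over the subsets of $(0,\infty)$ of finite positive measure.*

*(i) The S-procedure is lossless for every family built from $\mathcal M$.*

*(ii) For all $E$ and $\epsilon>0$, there are complex square-integrable $g_1,g_2$ vanishing off $E$ such that $|g_k\bar g_l-\delta_{kl}1_E|_{\mathcal M}<\epsilon$ for $k,l\in\{1,2\}$.*

*(iii) For all $E$ and $\epsilon>0$, there is an integrable $w\ge0$, vanishing off a subset of $E$ of measure less than $\epsilon$, such that $|w-1_E|_{\mathcal M}<\epsilon$.*

Condition (iii) says that $\mathcal M$ cannot tell a flat power spectrum from a suitably concentrated one.

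**Proof.** "(i)⇒(ii)" Suppose that (ii) fails for some $E$ and $\epsilon$. On signals $f=(f_1,\dots,f_4)$ with scalar components, consider the forms

$$
\|f_4\|^2+\mathrm{Re}\Big\{\zeta\int_EM\big(\hat f_k\overline{\hat f_l}-\delta_{kl}\|f_3\|^2\big)d\omega\Big\}, \tag{3}
$$

where $M\in\mathcal M\cup\{1\}$, $\zeta\in\{\pm1,\pm j\}$ and $k,l\in\{1,2\}$. This family is built from $\mathcal M$, and it is uniformly positive at any nonzero $(0,0,0,f_4)$.

If all the forms (3) are nonnegative, the failure of (ii) and homogeneity give

$$
\sigma_{\Pi_0}(f):=\tfrac\epsilon2\|f_3\|^2-\|f_4\|^2\le0.
$$

By (i), some $\sigma_{\Pi_0}+\lambda\sigma_\Pi$ is nonpositive on $\mathcal L_2[0,\infty)$, and hence on $\mathcal L_2$ by shift invariance.

Take $\|e\|=1$ and $\hat g=\sqrt2\,1_E$ on $(0,\infty)$. The values of each form (3) at $(g,0,e,0)$ and $(0,g,e,0)$ add up to zero, so the same is true of $\sigma_\Pi$. The values of $\sigma_{\Pi_0}$ add up to $\epsilon$, a contradiction.

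"(ii)⇒(iii)" Call $\theta>0$ admissible if, for all $E$ and $\epsilon$, there is an integrable $w\ge0$ vanishing off $E$ with

$$
|w-1_E|_{\mathcal M}<\epsilon,\qquad \int\sqrt w\le\theta|E|.
$$

Take $g_1,g_2$ from (ii). For a unit vector $u\in\mathbb C^2$, the function $w_u=|u_1g_1+u_2g_2|^2$ satisfies $|w_u-1_E|_{\mathcal M}<2\epsilon$. The average of $\int\sqrt{w_u}$ over the unit sphere is

$$
\tfrac23\int_E\sqrt{|g_1|^2+|g_2|^2}\le\tfrac23\sqrt{|E|(2|E|+2\epsilon)}.
$$

Since $2\sqrt2/3<0.95$, the number $0.95$ is admissible.

If $\theta$ is admissible, so is $\theta^2$. Indeed, approximate $w$ from below by a simple function $\sum c_l1_{E_l}$ with disjoint $E_l$, and apply admissibility to each $E_l$. Hence every $\theta>0$ is admissible. Both $|\{w>1\}|$ and $\int_{\{w\le1\}}w$ are at most $\int\sqrt w$. Thus $w1_{\{w>1\}}$ satisfies (iii) when $\theta$ and the tolerance are small.

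"(iii)⇒(i)" Let $\mathcal R$ be the closure in $\mathbb R\times\ell_\infty(\mathcal F)$ of the cone

$$
\{(\sigma_{\Pi_0}(f),(\sigma_\Pi(f))_{\Pi\in\mathcal F}):f\in\mathcal H\}.
$$

We show that $\mathcal R$ is closed under addition, and hence convex.

Replacing $\mathcal H$ by the closure of $\bigcup_{t\ge0}S_{-t}\mathcal H$ does not change $\mathcal R$. The new $\mathcal H$ is invariant under all shifts, so $\hat g^*\hat f=0$ almost everywhere whenever $f\in\mathcal H$ and $g\perp\mathcal H$. It is therefore invariant under multiplication by bounded real even functions of $\omega$.

Let $f_1,f_2\in\mathcal H$ and $\epsilon>0$. Put $B_0=\Pi_0/2$ and $h_i=\hat f_1^*B_i\hat f_1$ for $0\le i\le r$. Choose $E\subset(0,\infty)$ of finite measure such that each $h_i$ is bounded on $E$ and has $L_1$ norm less than $\epsilon$ on $(0,\infty)\setminus E$. Partition $E$ into finitely many sets $E_l$ on which $|h_i-c_{il}|\le\epsilon/(1+|E|)$ for constants $c_{il}$.

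Apply (iii) to each $E_l$ with a much smaller tolerance, obtaining $w_l$. By truncation we may take $w_l$ bounded. For $w=\sum w_l$,

$$
(w-1)h_i=\sum_lc_{il}(w_l-1_{E_l})+\sum_l(h_i-c_{il})(w_l-1_{E_l})-h_i1_{E^c}.
$$

The first sum has arbitrarily small seminorm. We may assume $\int w\le|E|+1$, so the other two terms have total $L_1$ norm at most $3\epsilon$. The set $\{w>0\}$ has arbitrarily small measure.

Define $f\in\mathcal H$ by

$$
\hat f=\sqrt w\,\hat f_1+1_{\{w=0\}}\hat f_2\quad\text{on }(0,\infty).
$$

The two terms have disjoint supports. Hence $\sigma_\Pi(f)$ can be made arbitrarily close to $\sigma_\Pi(f_1)+\sigma_\Pi(f_2)$, uniformly over $\Pi\in\mathcal F\cup\{\Pi_0\}$. This proves convexity.

The remaining separation argument is as in [10, 13]. The cone $\mathcal R$ misses the open cone of vectors whose coordinates have positive infimum. So there is a nonzero positive functional $(\nu_0,\nu)$ that is nonpositive on $\mathcal R$. Evaluation at $f^*$ shows that $\nu_0>0$. A positive functional of norm one on $\ell_\infty(\mathcal F)$ is a weak-star limit of convex combinations of evaluations. Therefore $f\mapsto\nu((\sigma_\Pi(f))_\Pi)/\nu_0$ is a nonnegative multiple of the form of an element of $\overline{\mathrm{co}}\,\mathcal F$. ∎

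**Corollary 4.** *If the bounded set $\mathcal M$ is also uniformly bounded on $\mathcal L_p$ for some $p\in[1,\infty)\setminus\{2\}$, then the S-procedure is lossless for every family built from $\mathcal M$. This is false for $p=2$, even for countable $\mathcal M$.*

**Proof.** By duality we may take $p<2$. Let $q>2$ be the conjugate exponent. In (ii), choose $g_1=1_E$ and $g_2=e^{j\beta\omega^2}1_E$. By approximation in $L_1$, it suffices to show that $|\chi e^{\pm j\beta\omega^2}|_{\mathcal M}\to0$ as $\beta\to\infty$, for $\chi\in C_c^\infty(0,\infty)$.

The inverse Fourier transform of $\chi e^{\pm j\beta\omega^2}$ has a fixed $\mathcal L_2$ norm and supremum $O(\beta^{-1/2})$, so it tends to zero in $\mathcal L_q$. Choose a Schwartz function $\psi$ with $\hat\psi=1$ on the support of $\chi$. The signals $M\psi$ are bounded in $\mathcal L_p$. Parseval's identity and Hölder's inequality now give the claim.

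If $\mathcal M$ is a countable weak-star dense subset of the unit ball of $\mathcal L_\infty$, then $|\cdot|_{\mathcal M}$ is the $L_1$ norm, and (iii) fails. ∎

**Remark 5.** The case $p=1$ covers the Zames–Falb multipliers with all lags, for which (2) fails. The failure at $p=2$ reflects constraints that act separately at each frequency. This is also the source of the gap between the structured singular value and its upper bound [14].

## 3 Robust stability against causal uncertainty

Partition signals as $f=(x,y)$, and multipliers accordingly. The following is assumed throughout this section.

**Assumption 6.**

- There is $\kappa>0$ such that $\Pi_{11}\ge\kappa I$ and $\Pi_{22}\le-\kappa I$ for all $\Pi\in\mathcal F$.
- For each $p\in(1,2]$, the family $\mathcal F$ is uniformly bounded on $\mathcal L_p$.

The second condition holds if the impulse responses are measures of uniformly bounded total variation. The family may be uncountable, and its lags may be unbounded. By scaling, we take $\|\Pi\|\le1$ for all $\Pi\in\mathcal F$.

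### 3.1 Causal interpolation

A bounded self-adjoint $V$ has *horizon* $T\in\mathbb R\cup\{\infty\}$ if

$$
V=P_TVP_T,\qquad\sigma_V(x,0)\ge\kappa\|P_Tx\|^2,\qquad\sigma_V(0,y)\le-\kappa\|P_Ty\|^2. \tag{4}
$$

For such $V$,

$$
\langle(x,-y),V(x,y)\rangle\ge\kappa\|P_T(x,y)\|^2. \tag{5}
$$

Given a real $T'<T$, define $\mathcal E_{T'}V$ by

$$
\sigma_{\mathcal E_{T'}V}(f):=\min_{x'}\max_{y'}\ \sigma_V\big(P_{T'}f+(x',y')\big), \tag{6}
$$

where $x',y'$ are supported in $(T',T)$. By (5), the compression of $V$ to these signals is invertible. The expression in (6) therefore has a unique stationary point, which is a saddle point. Hence min and max commute, and $\mathcal E_{T'}V$ is a Schur complement of $V$. Taking $y'=0$ or $x'=0$ shows that it has horizon $T'$.

**Definition 7.** Let $(\mathcal V_T)_{T\in\mathbb R\cup\{\infty\}}$ be the smallest collection of convex sets such that

$$
\mathcal V_\infty=\mathrm{co}\,\mathcal F,\qquad\mathcal E_{T'}\mathcal V_T\subset\mathcal V_{T'}\quad(T'<T).
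$$

The *causal hull* of $\mathcal F$ is

$$
\mathrm{ch}\,\mathcal F:=\mathcal L_\infty\cap\bigcap_{T_0>0}\overline{\mathrm{co}}\bigcup_{T_0\le T\le\infty}\mathcal V_T.
$$

Each element of $\mathcal V_T$ has horizon $T$ and arises from finitely many operations. Shift invariance of $\mathcal F$ gives $S_{-t}\mathcal V_TS_t=\mathcal V_{T-t}$.

**Theorem 8.** *Suppose that Assumption 6 holds, and let $(x^*,y^*)\in\mathcal L_2[0,\infty)$. There is $\Delta\in\mathbf\Delta(\mathcal F)$ with $\Delta x^*=y^*$ if and only if*

$$
\sigma_V(x^*,y^*)\ge0\quad\text{for all }T\in(0,\infty]\text{ and }V\in\mathcal V_T. \tag{7}
$$

**Proof.** "⇒" Nonnegativity on the graph of a causal bounded $\Delta$ is preserved by convex combinations. It is also preserved by $\mathcal E_{T'}$ for $T'>0$: given $x'$ in (6), choose $y'=(P_T-P_{T'})\Delta(P_{T'}x+x')$.

"⇐" Call $f$ *safe at $T$* if $\sigma_V(f)\ge0$ for all $V\in\mathcal V_T$. We first prove an extension property. If $f$ is safe at $T'<T$ and $x'$ is supported in $(T',T)$, then there is $y'$ supported there such that $P_{T'}f+(x',y')$ is safe at $T$.

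The functions $q_V(y')=\sigma_V(P_{T'}f+(x',y'))$, $V\in\mathcal V_T$, are continuous and strongly concave, so their superlevel sets are weakly compact. If the property fails, compactness gives $V_1,\dots,V_n$ and $c>0$ with $\min_iq_{V_i}\le-c$ everywhere.

If finitely many concave functions are nowhere simultaneously positive, some convex combination of them is nonpositive everywhere [3]. Applying this to $q_{V_i}+c$ gives $V\in\mathcal V_T$ with $q_V\le-c$. Then $\sigma_{\mathcal E_{T'}V}(f)\le-c$, contradicting safety at $T'$.

Fix $0=T_0<T_1<\dots<T_n=\infty$. Every signal in $\mathcal L_2[0,\infty)$ is safe at $0$. Define $\Delta x$ successively on $(T_{k-1},T_k)$ as a function of $P_{T_k}x$. If $P_{T_k}x=P_{T_k}x^*$, use $y^*$ on this interval. Otherwise use the extension property. The resulting map sends $x^*$ to $y^*$, satisfies all the IQCs, and is causal at the times $T_k$.

For each $x\in\mathcal L_2[0,\infty)$, the set

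$$
Y_x=\{y\in\mathcal L_2[0,\infty):\sigma_\Pi(x,y)\ge0\ \ \forall\,\Pi\in\mathcal F\}
$$

is closed and convex, and its members satisfy $\|y\|\le3\|x\|/\kappa$. By Tychonoff's theorem, $\prod_xY_x$ is compact in the product of the weak topologies. The conditions $\Delta x^*=y^*$ and $P_T\Delta=P_T\Delta P_T$, $T>0$, define closed subsets of it. We have shown that any finitely many of these intersect, so all of them do. A common point extends by causality to a member of $\mathbf\Delta(\mathcal F)$. ∎

### 3.2 Estimates for the eliminated forms

The operators in $\mathcal V_T$ are time-varying and may involve arbitrarily many eliminations. The next lemmas give estimates that do not depend on that number.

**Lemma 9.** *For each $V\in\mathcal V_T$, there are a finite probability space $\Omega$, a random $\boldsymbol\Pi\in\mathcal F$, and a piecewise constant nondecreasing family of $\sigma$-algebras $(\mathcal G_s)_{s>T}$ with the following property. Define a projection on $L_2(\Omega\times\mathbb R)$ by*

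$$
(Qg)(s)=1_{\{s>T\}}\mathbb E[g(s)\mid\mathcal G_s].
$$

*Then $\sigma_V(f)$ is the stationary value of $\mathbb E\,\sigma_{\boldsymbol\Pi}(P_Tf+g)$ over $g$ in the range of $Q$. Equivalently,*

$$
V=P_T\,\mathbb E\big(\boldsymbol\Pi-\boldsymbol\Pi QA^{-1}Q\boldsymbol\Pi\big)P_T, \tag{8}
$$

*where $A=Q\boldsymbol\Pi Q$ acts on the range of $Q$ and $\|A^{-1}\|\le1/\kappa$.*

**Proof.** The bound on $A^{-1}$ follows from (5), and (8) is the formula for the stationary value.

The representation holds for $\mathcal V_\infty$ with $Q=0$. To represent a convex combination in $\mathcal V_T$, take the weighted disjoint union of the probability spaces and of their $\sigma$-algebras. The stationarity problem then decouples. To represent $\mathcal E_{T'}V$, let $\mathcal G_s$ be trivial for $T'<s\le T$. This works because the stationary value can be computed in two stages, first over the variables after $T$ and then over those before $T$. ∎

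In particular, $\|V\|\le1+1/\kappa$. Thus $\mathrm{ch}\,\mathcal F$ is compact and convex, and it contains $\overline{\mathrm{co}}\,\mathcal F$. By (4), its members have horizon $\infty$.

Since $A$ is self-adjoint with $\|A\|\le1$, the series $A^{-1}=\sum_{k\ge0}A(I-A^2)^k$ converges at a rate depending only on $\kappa$. Consequently, to any prescribed accuracy in operator norm, $V$ is a finite linear combination of the operators

$$
W_m=P_T\,\mathbb E\,\boldsymbol\Pi(Q\boldsymbol\Pi)^mP_T, \tag{9}
$$

with coefficients that depend only on $\kappa$ and the accuracy.

**Lemma 10.** *Let $1<p\le2$, $m\ge0$ and $\phi\in\mathcal L_p\cap\mathcal L_2$. There is $C$, depending only on $\mathcal F,p,m,\phi$, such that the following holds for every $\delta\in(0,1]$ and every operator (9). The real line splits into at most $C\delta^{-2m-4}$ intervals, on each of which $t\mapsto S_{-t}W_mS_t\phi$ stays within $C\delta$ in $\mathcal L_p$ of a fixed function of $\mathcal L_p$ norm at most $C$. Intervals may be single points.*

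**Proof.** Use the $\ell_p$ norm on the components of vector signals, so that all spaces are scalar $L_p$ spaces. These satisfy [2]

$$
\|u+v\|_p^2+\|u-v\|_p^2\ge2\|u\|_p^2+2(p-1)\|v\|_p^2.
$$

Let $(R_t)$ be contractive projections with $R_sR_t=R_s$ for $s\le t$. Since $R_s$ maps $(R_sg+R_tg)/2$ to $R_sg$, this midpoint has norm at least $\|R_sg\|_p$. The inequality above gives

$$
\|R_tg-R_sg\|_p^2\le\frac2{p-1}\big(\|R_tg\|_p^2-\|R_sg\|_p^2\big).
$$

The function $t\mapsto\|R_tg\|_p^2$ is nondecreasing, with values in $[0,\|g\|_p^2]$. Subdividing this range splits the line into at most $1+2/((p-1)\delta^2)$ intervals, on each of which $R_tg$ varies by at most $\delta\|g\|_p$. The same holds for a decreasing chain of projections.

Now

$$
S_{-t}W_mS_t=P_{T-t}\,\mathbb E\,\boldsymbol\Pi(Q_t\boldsymbol\Pi)^mP_{T-t},\qquad(Q_tg)(s)=1_{\{s+t>T\}}\mathbb E[g(s)\mid\mathcal G_{s+t}].
$$

There are $m+2$ factors that depend on $t$, and each is a monotone chain of contractive projections. The other factors are uniformly bounded in $L_p$.

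Apply the factors from right to left, maintaining an approximation by a step function of $t$. At each projection, apply the first part of the proof to the value on each step. This multiplies the number of steps by $O(\delta^{-2})$ and adds $O(\delta)$ to the error. ∎

**Lemma 11.** *Fix finitely many bounded signals supported in $[0,\ell]$. The following hold uniformly over all $T$ and $V\in\mathcal V_T$.*

*(i) For every $\eta>0$ there is $J$ such that the line splits into at most $J$ intervals, depending on $V$, on each of which $t\mapsto\sigma_V(S_t\phi)$ varies by at most $\eta$ for each of the given signals $\phi$.*

*(ii) Choose $\phi_1,\dots,\phi_N$ among the given signals, and let $t_i=2^iL$ with $L\ge\ell$. Then*

$$
\sigma_V\Big(\sum_{i=1}^NS_{t_i}\phi_i\Big)-\sum_{i=1}^N\sigma_V(S_{t_i}\phi_i)=o(N), \tag{10}
$$

*uniformly in $L$ and in the choice of the $\phi_i$.*

**Proof.** Part (i) follows from the approximation by (9) and Lemma 10 with $p=2$.

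For (ii), the summands have disjoint supports. An error of operator norm $\eta$ in $V$ therefore changes (10) by at most $2\eta\sum\|\phi_i\|^2$. So it suffices to treat a single $W_m$. The expression to be estimated is then

$$
\sum_i\langle h_i,S_{-t_i}W_mS_{t_i}\phi_i\rangle,\qquad h_i=\sum_{l\ne i}S_{t_l-t_i}\phi_l.
$$

Let $q=4m+11$, with conjugate exponent $p$. The differences $t_l-t_i$, $l\ne i$, are distinct multiples of $2L$. Hence the $N(N-1)$ terms in the $h_i$ have disjoint supports, and for every index set $I$,

$$
\|h_i\|_q\le CN^{1/q},\qquad\Big\|\sum_{i\in I}h_i\Big\|_q\le CN^{2/q}.
$$

Group the indices $i$ according to the signal $\phi_i$ and the interval of Lemma 10 that contains $t_i$. Hölder's inequality bounds the expression by a constant times

$$
\delta N^{1+1/q}+\delta^{-2m-4}N^{2/q}.
$$

For $\delta=N^{-2/q}$, both terms equal $N^{1-1/q}$. ∎

### 3.3 Implied constraints and uniform stability

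The main result is a lossless S-procedure for causal operators.

**Theorem 12.** *Suppose that Assumption 6 holds. For any multiplier $\Pi_0$, the following are equivalent:*

*(i) $\sigma_{\Pi_0}(x,\Delta x)\le0$ for all $\Delta\in\mathbf\Delta(\mathcal F)$ and $x\in\mathcal L_2[0,\infty)$;*

*(ii) $\Pi_0+\lambda\Pi\le0$ for some $\lambda\ge0$ and $\Pi\in\mathrm{ch}\,\mathcal F$.*

**Proof.** "(ii)⇒(i)" By Theorem 8, every $\Delta\in\mathbf\Delta(\mathcal F)$ satisfies the IQCs defined by $\mathrm{ch}\,\mathcal F$.

"(i)⇒(ii)" Let $f_1,\dots,f_r$ be bounded signals of compact support. Put

$$
\Lambda=\frac{\|\Pi_0\|}{\kappa},\qquad\mu=\max\Big\{0,\,-\min_{\Pi\in\mathrm{ch}\,\mathcal F}\sum_{k=1}^r\sigma_\Pi(f_k)\Big\}.
$$

The first three steps show that

$$
\sum_{k=1}^r\sigma_{\Pi_0}(f_k)\le\Lambda\mu. \tag{11}
$$

By shifting, assume that the supports lie in $[0,\ell]$. Fix $\eta>0$.

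*Step 1: long averages.* For all sufficiently large $L$,

$$
\frac1L\int_t^{t+L}\sum_{k=1}^r\sigma_V(S_sf_k)\,ds\ge-\mu-\eta\quad\text{whenever }V\in\mathcal V_T,\ t\le T-2L. \tag{12}
$$

To see this, consider $\bar V=L^{-1}\int_t^{t+L}S_{-s}VS_s\,ds$. It lies in $\overline{\mathrm{co}}\bigcup_{T'\ge L}\mathcal V_{T'}$, and

$$
\|S_{-\tau}\bar VS_\tau-\bar V\|\le2|\tau|(1+1/\kappa)/L.
$$

If (12) failed along a sequence $L\to\infty$, a cluster point of the corresponding $\bar V$ would belong to $\mathrm{ch}\,\mathcal F$. This contradicts the definition of $\mu$.

*Step 2: a signal satisfying (7).* Choose a bounded $f_0=(x_0,0)$, supported in $[0,\ell]$, with $\kappa\|x_0\|^2=\mu+4\eta$. Let $\phi_1,\dots,\phi_N$ consist of $n$ copies of $f_0$, followed by $n$ copies of the group $f_1,\dots,f_r$. For $L\ge\ell$ satisfying (12), put

$$
f=\sum_{i=1}^NS_{t_i}\phi_i,\qquad t_i=2^iL.
$$

Let $V\in\mathcal V_T$. If $T\le t_{n+1}$, the second component of $P_Tf$ vanishes, and $\sigma_V(f)\ge0$ by (4).

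Suppose that $T>t_{n+1}$, and consider $\sum_i\sigma_V(S_{t_i}\phi_i)$. By (4), the first $n$ terms contribute at least $n(\mu+4\eta)$.

Take the partition of Lemma 11(i) with tolerance $\eta/r$. To a group whose first and last shifts are $t$ and $t'$, assign the interval $[t,t'+L]$. These intervals are disjoint. There are three cases.

- If $t\ge T$, the group contributes zero.
- If $t\le T-2L$ and its interval lies in one piece of the partition, then (12) shows that it contributes at least $-\mu-2\eta$.
- At most $J$ groups remain, since at most $J-1$ meet more than one piece and at most one has $T-2L<t<T$. Their total contribution is bounded independently of $n$, $L$ and $V$.

Together with Lemma 11(ii), this gives

$$
\sigma_V(f)\ge2\eta n-O(1)-o(n),
$$

uniformly in $L$, $T$ and $V$. Fix $n$ so large that the right-hand side is nonnegative. Then $f$ satisfies (7) for all sufficiently large $L$.

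*Step 3: proof of (11).* By Theorem 8, $f$ lies on the graph of a member of $\mathbf\Delta(\mathcal F)$, so $\sigma_{\Pi_0}(f)\le0$. Let $L\to\infty$ with $n$ fixed. Shifts tend weakly to zero, so the cross terms vanish and $\sum_{k=0}^r\sigma_{\Pi_0}(f_k)\le0$. Hence

$$
\sum_{k=1}^r\sigma_{\Pi_0}(f_k)\le\|\Pi_0\|\|x_0\|^2=\Lambda(\mu+4\eta).
$$

Letting $\eta\to0$ proves (11).

*Step 4: separation.* The set $\mathcal K=\{\Pi_0+\lambda\Pi:0\le\lambda\le\Lambda,\ \Pi\in\mathrm{ch}\,\mathcal F\}$ is compact and convex. By (11), for each list $f_1,\dots,f_r$ there is $\Theta\in\mathcal K$ with $\sum_k\sigma_\Theta(f_k)\le0$.

In fact, some $\Theta\in\mathcal K$ makes every term nonpositive. Otherwise, strict separation from the nonpositive orthant of $\mathbb R^r$ gives $c_k\ge0$ with $\sum_kc_k\sigma_\Theta(f_k)>0$ throughout $\mathcal K$. This contradicts the preceding statement for the list $\sqrt{c_k}f_k$.

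By compactness, a single $\Theta\in\mathcal K$ is nonpositive on all bounded signals of compact support. These are dense in $\mathcal L_2$, so (ii) holds. ∎

**Theorem 13.** *Suppose that Assumption 6 holds and $G\in\mathcal H_\infty$. Then $[G,\Delta]$ is uniformly stable over $\mathbf\Delta(\mathcal F)$ if and only if (1) holds for some $\Pi\in\mathrm{ch}\,\mathcal F$ and $\epsilon>0$.*

**Proof.** "⇒" Apply Theorem 12 to $\sigma_{\Pi_0}(x,y)=\|y\|^2-\gamma^2\|x-Gy\|^2$. Setting $x=Gy$ gives $\lambda\sigma_\Pi(Gy,y)\le-\|y\|^2$ for all $y\in\mathcal L_2$. Thus $\lambda>0$, and (1) follows.

"⇐" We use the game argument of [17]. By (1) and Young's inequality, there is $c$ such that

$$
\sigma_\Pi(Gv+e,v)\le-\tfrac\epsilon2\|v\|^2+c\|e\|^2\quad\text{for all }v,e\in\mathcal L_2.
$$

Let $y=\Delta x$ and $d=x-Gy$. The multiplier $\Pi$ has horizon $\infty$, and its form is nonnegative on the graph of $\Delta$. As in the first part of the proof of Theorem 8, $\sigma_{\mathcal E_T\Pi}(P_Tx,P_Ty)\ge0$.

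Interchange min and max in (6). Given $y'$, put $v=P_Ty+y'$ and choose $x'=(I-P_T)Gv$. Then $P_Tx+x'=Gv+P_Td$, so

$$
0\le\sigma_{\mathcal E_T\Pi}(P_Tx,P_Ty)\le-\tfrac\epsilon2\|P_Ty\|^2+c\|P_Td\|^2.
$$

This is uniform stability. ∎

**Remark 14.** Under Assumption 6, Corollary 4 applies to the entries of the multipliers in $\mathcal F$. Hence a bound $\|y\|\le\gamma\|x-Gy\|$ holds for all pairs in $\mathcal L_2[0,\infty)$ satisfying the constraints if and only if (1) holds for some $\Pi\in\overline{\mathrm{co}}\,\mathcal F$. Any difference between the two tests is therefore due to causality.

Also, $\mathrm{ch}(\mathcal F\otimes I_d)=(\mathrm{ch}\,\mathcal F)\otimes I_d$. By Theorem 13, uniform stability is unchanged when $G$ and $\mathcal F$ are lifted to dimension $d$. For static slope-restricted nonlinearities in discrete time, the corresponding statement is false [6, 7].

## 4 Evaluation of the causal hull

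### 4.1 Uniformly fading memory

Under the decay hypothesis of [10], causality produces no additional multipliers.

**Proposition 15.** *If Assumption 6 holds, and (2) holds for all $f_1,f_2\in\mathcal L_2$, then $\mathrm{ch}\,\mathcal F=\overline{\mathrm{co}}\,\mathcal F$.*

**Proof.** Let $\hat f$ be smooth with compact support. Each component of $(\Pi f)(t)$ equals $\langle\Pi f,S_t\psi\rangle$ for a fixed $\psi\in\mathcal L_2$. By (2), it tends to zero as $t\to\infty$, uniformly in $\Pi$. The signals $\Pi f$ are also bounded in $\mathcal L_{3/2}$, so

$$
\sup_{\Pi\in\mathcal F}\|(I-P_T)\Pi f\|\to0\quad\text{as }T\to\infty.
$$

By density this holds for every $f\in\mathcal L_2$.

Formula (8) now gives $\sigma_V(f)-\mathbb E\,\sigma_{\boldsymbol\Pi}(f)\to0$ for each $f$, uniformly over $V\in\mathcal V_T$. Since $\mathbb E\boldsymbol\Pi\in\mathrm{co}\,\mathcal F$, the claim follows. ∎

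### 4.2 Zames–Falb multipliers with all lags

Let the signals be scalar. Fix real $a<b$ and $0<\rho<1$, and put $u=bx-y$ and $v=y-ax$. Let $\mathbf\Delta_\rho^{[a,b]}$ consist of the causal bounded operators whose input-output pairs satisfy

$$
\rho\langle S_\tau u,v\rangle\le\langle u,v\rangle\quad\text{for all }\tau\in\mathbb R. \tag{13}
$$

This class contains the static nonlinearities that vanish at zero and have slopes in $[a,b]$ [21].

**Corollary 16.** *Let $G\in\mathcal H_\infty$ and $(1-cG)^{-1}\in\mathcal H_\infty$, where $c=(a+b)/2$. Then $[G,\Delta]$ is uniformly stable over $\mathbf\Delta_\rho^{[a,b]}$ if and only if there are $\epsilon>0$ and a nonnegative measure of mass at most $\rho$ whose Fourier transform $Z$ satisfies*

$$
\mathrm{Re}\{(1-Z)(1-bG)(1-aG)^*\}\ge\epsilon\quad\text{almost everywhere}. \tag{14}
$$

**Proof.** The substitution $y=cx+\frac{b-a}2\tilde y$ reduces the problem to $a=-1$, $b=1$. The family of forms $\langle(1-\rho S_\tau)u,v\rangle$ then satisfies Assumption 6. Its closed convex hull consists of the forms $\langle(1-Z)u,v\rangle$ with $Z$ as in the statement. By Theorem 13, it suffices to show that the causal hull is no larger.

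In Lemma 9, write the random form as $\langle(1-\mathbf Z)u,v\rangle$, and let $(u',v')$ be the future variables. Stationarity in $v'$ gives $u'=Q\mathbf Zg$, where

$$
g=P_Tu+u'=\sum_{m\ge0}(Q\mathbf Z)^mP_Tu.
$$

Hence

$$
\sigma_V=\langle(P_T-K)u,v\rangle,\qquad K=P_T\,\mathbb E\sum_{m\ge0}\mathbf Z(Q\mathbf Z)^mP_T. \tag{15}
$$

The operator $K$ maps nonnegative signals to nonnegative signals. In $L_2(\Omega\times\mathbb R)$,

$$
\|Ku\|^2+\|u'\|^2\le\|\mathbf Zg\|^2\le\rho^2(\|u\|^2+\|u'\|^2),
$$

so $\|K\|\le\rho$. Both properties survive convex combinations and weak limits.

Every member of the causal hull thus has the form $\langle(1-K)u,v\rangle$, where $K$ has these two properties and commutes with shifts. Such a $K$ is convolution with a nonnegative measure. Testing on indicators of long intervals shows that its mass is at most $\rho$. ∎

Here necessity and sufficiency concern the same class, with no restriction on the lags. Condition (14) with mass at most one is equivalent to uniform stability over $\mathbf\Delta_\rho^{[a,b]}$ for some $\rho<1$, since a strict inequality survives a small rescaling of $Z$. The passage from time-varying to time-invariant kernels in the proof is related to the discrete-time result of [8].

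### 4.3 Conservatism of the convex hull

The usual search can lose an arbitrarily large factor, even though the S-procedure is lossless.

**Proposition 17.** *For every integer $k\ge3$, there is a countable family $\mathcal F$ satisfying Assumption 6 with the following property. For $G(s)=ge^{-s}$, uniform stability over $\mathbf\Delta(\mathcal F)$ holds whenever $|g|<1$, but no member of $\overline{\mathrm{co}}\,\mathcal F$ satisfies (1) if $|g|\ge2/k$.*

**Proof.** For positive integers $\tau$, let

$$
D_\tau=(1+S_\tau/2)^k=\sum_ld_lS_{l\tau},\qquad\Pi_\tau=\mathrm{diag}(D_\tau^*D_\tau,-1).
$$

This family satisfies Assumption 6. Since $D_\tau$ is causal with a bounded causal inverse,

$$
\sigma_{\mathcal E_T\Pi_\tau}(x,y)=\|P_TD_\tau x\|^2-\|P_Ty\|^2.
$$

Taking $T=\tau/2\to\infty$ shows that $\mathrm{diag}(1,-1)\in\mathrm{ch}\,\mathcal F$. Theorem 13 gives uniform stability for $|g|<1$.

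On the other hand,

$$
\int_{-\infty}^\infty\frac{|D_\tau(j\omega)|^2}{\pi(1+\omega^2)}\,d\omega=\sum_{l,l'}d_ld_{l'}e^{-|l-l'|\tau}\ge d_1^2=\frac{k^2}4.
$$

The same lower bound holds for the weighted mean of $\Pi_{11}$, for every $\Pi\in\overline{\mathrm{co}}\,\mathcal F$. Inequality (1) reads $g^2\Pi_{11}\le1-\epsilon$, which forces $|g|<2/k$. ∎

A gap also occurs among the Zames–Falb constraints, because for causal operators the long lags constrain the short ones.

**Proposition 18.** *Let $a=-1$, $b=1$ and $0<\rho<1$. Let $\mathcal F_{\tau_0}$ consist of the constraints (13) with $|\tau|\ge\tau_0$. There is a stable second-order plant that is uniformly stable over $\mathbf\Delta(\mathcal F_{\tau_0})$ for every $\tau_0$, although for large $\tau_0$ no member of $\overline{\mathrm{co}}\,\mathcal F_{\tau_0}$ satisfies (1).*

**Proof.** Fix $h>0$. Apply (15) with

$$
\mathbf Z=\tfrac\rho2(S_\tau+S_{h-\tau}),\qquad T=\tau/2,\qquad Q=I-P_T,
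$$

and let $\tau\to\infty$. Regard a product of the two shifts as a walk with steps $\pm1$. For compactly supported $u,v$, the surviving walks start and end at zero and stay positive in between.

The number of such walks of length $2n$ is the Catalan number $C_{n-1}$, and each contributes $(\rho^2/4)^nS_{nh}$. The series in (15) converges uniformly in $\tau$. Since $\sum_{n\ge1}C_{n-1}w^n=(1-\sqrt{1-4w})/2$, the causal hull contains the form $\langle M_hu,v\rangle$ with

$$
M_h(j\omega)=\tfrac12\Big(1+\sqrt{1-\rho^2e^{-j\omega h}}\Big).
$$

We have $\mathrm{Re}\,M_h\ge1/2$ and $|\arg M_h|<\pi/4$. The phase is positive for $0<\omega<\pi/h$.

Let $H(s)=(s+\alpha)^2/(s+1)^2$. For $\alpha=3+2\sqrt2$, its phase on $\omega>0$ lies in $[-\pi/2,0)$, attains $-\pi/2$, and tends to zero at both ends. Choose $h$ so small that $|\arg H|<\pi/4$ for $\omega\ge\pi/h$. Then $\inf_\omega\mathrm{Re}\{M_hH\}>0$. Increase $\alpha$ slightly, so that this remains true while $\mathrm{Re}\,H<0$ on a bounded interval $I$.

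The plant $G=(1-H)/(1+H)$ is stable and of second order, and

$$
(1-G)(1+G)^*=\frac{4H}{|1+H|^2}.
$$

Theorem 13 therefore gives uniform stability for every $\tau_0$.

The members of $\overline{\mathrm{co}}\,\mathcal F_{\tau_0}$ correspond to kernels of mass at most $\rho$ supported in $|\tau|\ge\tau_0$. By the Riemann–Lebesgue lemma, $\int_IZH\,d\omega\to0$ uniformly over these kernels as $\tau_0\to\infty$. Hence $\int_I\mathrm{Re}\{(1-Z)H\}\,d\omega<0$ for large $\tau_0$, and (1) fails. ∎

## 5 Conclusion

A search over convex combinations of infinitely many IQCs can be conservative for two separate reasons. The S-procedure may lose information, and Theorem 3 characterises the sets of transfer functions for which it never does. Causality may also imply multipliers outside the closed convex hull. Under Assumption 6, the causal hull generates all of them and gives a necessary and sufficient test for uniform stability.

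The causal hull is defined by a limit, and we have no algorithm for searching it in general. The operators of Theorem 8 are obtained by compactness and may be time-varying and discontinuous. The uniform sign condition excludes degenerate families, including $\rho=1$ in (13). Finding finite descriptions of the causal hull for other families of multipliers is a natural next step.
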